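# Design-independent norm-equation methods for regression with convex positively homogeneous penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds for regression with a general group penalty depend on the conditioning of the design, the size of the coefficients or the bit length of the data. We show that this dependence can be removed when accuracy is measured by a relative perturbation of each penalty term. Consider an objective that is bounded below and is the sum of a convex quadratic and $K$ convex, positively homogeneous, 1-Lipschitz functions of arbitrary affine maps. From approximate values of these functions, a deterministic algorithm computes an exact minimizer of a problem in which each function is changed by at most $\xi$ times the Euclidean norm. The quadratic and the maps are unchanged. The numbers of function values and exact arithmetic operations are polynomial in the dimensions and $\log(1/\xi)$, and depend on nothing else. With exact proximal operators, $O(K^8/\xi^4)$ iterations suffice in every dimension, each solving one scalar norm equation. The result covers overlapping groups and nuclear norms, and it covers logistic regression if the responses may also be changed by $\xi$. For group-penalized least squares with within-group seminorms, a constant $\xi$ preserves the estimation and prediction bounds under the usual score and restricted eigenvalue conditions.

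## 1 Introduction

Regression with grouped predictors often combines a Euclidean norm, which removes whole groups (Yuan and Lin, 2006), with a second penalty that describes the groups that remain. The second penalty may favour sparsity (Simon et al., 2013), equal neighbouring coefficients (Beer et al., 2019) or low rank. Strong correlation makes these estimators slow to compute. We ask whether the work has to depend on the numerical values of the data, or only on their dimensions.

The available bounds for general penalties depend on the values. For proximal gradient methods they involve the spectrum of the Gram matrix and the size of the solution (Beck and Teboulle, 2009). For the ellipsoid method they involve the logarithms of such quantities (Grötschel et al., 1988). Exact block updates handle the correlation inside one group through a scalar equation (Puig et al., 2009; Foygel and Drton, 2010; Yang and Hastie, 2024). Our starting point is the work of Yu and Jin (2026). They extend this norm equation to all finite, nonnegative, convex, positively homogeneous within-group penalties, and derive a statistically justified stopping rule from the Karush–Kuhn–Tucker (KKT) conditions. They do not bound the work needed to meet the rule, and they identify accurate subgradient residuals as a difficulty for nonsmooth penalties.

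Operation counts that depend only on dimensions are called strongly polynomial. For linear programs, Tardos (1986) and Vavasis and Ye (1996) removed the dependence on everything except the constraint matrix. Similar results hold for separable quadratic programs (Cui et al., 2026) and, with a condition number of the constraints, for polyhedra given by an oracle (Dadush et al., 2026). A strongly polynomial algorithm for general linear programming has recently been reported (arXiv:2612.15390). It bears on explicit polyhedral objectives and, through the approximation of Ben-Tal and Nemirovski (2001), on Euclidean norms. Polyhedral approximation does not reach general penalties, since even some spectrahedra have no accurate approximation of polynomial size (Braun et al., 2015). The closest results for nonpolyhedral problems concern matrix and frame scaling (Linial et al., 2000; Diakonikolas et al., 2023; Dadush and Ramachandran, 2024), where the best counts are polynomial in the dimensions and the logarithm of the accuracy.

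We prove a bound of this last kind for sums of a quadratic and arbitrary convex, positively homogeneous terms with known Lipschitz constants (Theorem 2). The terms are accessed only through approximate values, and no linear programming algorithm is used. The output is an exact minimizer after a small relative change in each term. For the lasso this accuracy criterion is the approximate optimality condition of Mairal and Yu (2012). For a single homogeneous function, accuracy in relative scale was studied by Nesterov (2009). Here every term must be accurate on its own scale, and the scales are unknown and may be arbitrarily far apart.

The first idea is to let the norm equation find the scale. We replace the whole penalty by a linear function plus one small Euclidean norm. The resulting problem has a scalar norm equation, which can be solved to within a factor of two in a number of operations that depends only on the dimension. Its solution gives a direction of prescribed length, so the search for the right linear function involves only well-scaled vectors. In dual terms this is a trust-region or ball-oracle step (Moré and Sorensen, 1983; Carmon et al., 2020; Gruntkowska et al., 2025). We combine the steps with an accuracy certificate of the kind studied by Nemirovski et al. (2010).

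This gives accuracy only on the scale of the largest term. The second idea is to replace that term by a ridge penalty fitted to its current value and slope, and then repeat. Settling one variable in each phase goes back to Tardos (1986); see also Dadush et al. (2020). A general penalty has no finite set of faces to identify. Instead, we prove a telescoping inequality which shows that all later phases together barely move either the value or the slope.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B$ for the closed unit ball and $A^+$ for the Moore–Penrose inverse. The projection onto a closed convex set $C$ is $\Pi_C$, and $\operatorname{prox}_R(v)$ minimizes $R(b)+\|b-v\|^2/2$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. A *value oracle* returns a function value at a rational point to a requested number of binary places. Whenever we claim a polynomial number of oracle calls, the lengths of the queries and the numbers of places are also polynomial.

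## 2 Relative KKT conditions and the norm equation

### 2.1 The problem and the accuracy criterion

For a response $y\in\mathbb R^n$ and a design $X=(X_1,\ldots,X_G)\in\mathbb R^{n\times p}$, the estimator of Yu and Jin (2026) minimizes
$$
\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^G\tau_j\,\omega_j(\beta_j),\qquad \omega_j(b)=\|b\|+R_j(b)/\tau_j, \tag{1}
$$
where $\tau_j>0$ and $R_j$ is finite, nonnegative, convex and positively homogeneous. We study the more general objective
$$
F(\beta)=f(\beta)+\sum_{k=1}^K\varphi_k(b_k),\qquad f(\beta)=\tfrac12\beta^\top M\beta-w^\top\beta,\qquad b_k=D_k\beta-d_k\in\mathbb R^{m_k}. \tag{2}
$$
The data $M,w,D_k,d_k$ are real, and no rank condition is imposed. Put $N=p+\sum_km_k$.

**Assumption 1.** The matrix $M$ is symmetric positive semidefinite and $\inf F>-\infty$. Each $\varphi_k$ is finite, convex and positively homogeneous, with $\varphi_k(b)\le\|b\|$.

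The last condition is arranged by moving a known Lipschitz constant into $D_k$ and $d_k$. Each $\varphi_k$ is then the support function of the compact convex set $C_k=\partial\varphi_k(0)\subseteq\mathbb B$. Examples are Euclidean, $\ell_q$, sorted $\ell_1$ and nuclear norms, Lovász extensions of submodular functions, and the hinge and quantile losses.

Call $(\beta,u)$ a *stationary pair* if
$$
M\beta-w+\sum_kD_k^\top u_k=0. \tag{3}
$$
Call a stationary pair *$\xi$-accurate* if
$$
\operatorname{dist}(u_k,C_k)\le\xi,\qquad u_k^\top b_k\ge\varphi_k(b_k)-\xi\|b_k\|,\qquad k=1,\ldots,K. \tag{4}
$$
For $\xi=0$ these are the KKT conditions. For $\xi>0$ they describe a backward error.

**Proposition 1.** Under Assumption 1, the following statements about $\beta$ are equivalent.

(i) There is a vector $u$ for which $(\beta,u)$ is $\xi$-accurate.

(ii) The vector $\beta$ minimizes $f+\sum_k\widetilde\varphi_k(b_k)$ for some finite, convex, positively homogeneous functions satisfying $|\widetilde\varphi_k(v)-\varphi_k(v)|\le\xi\|v\|$ for all $v$.

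The proof is in Supplementary Section S1.1. Condition (4) does not ask for a small subgradient of $F$ itself, which a rational algorithm cannot deliver in general. For example, take
$$F(\beta)=5(\beta_1-1)^2+3(\sqrt2\beta_1-\beta_2)_++\|\beta\|.$$
If a subgradient has norm at most $1/2$, its first coordinate forces $\beta_1>0$ and its second forces $\beta_2=\sqrt2\beta_1$. No rational point qualifies.

### 2.2 The norm equation for an arbitrary design

We first consider an objective with one term,
$$
f(\beta)+R(b),\qquad b=D\beta-d, \tag{5}
$$
where $R$ is the support function of a compact convex set $C$. Suppose that (5) is bounded below. Let $\mathcal A$ be the affine set of all $(b,u)$ that arise from stationary pairs. Subtracting two instances of (3) gives
$$
(b-b')^\top(u-u')=-(\beta-\beta')^\top M(\beta-\beta')\le0. \tag{6}
$$
Define
$$
H=M+D^\top D,\qquad P=DH^+D^\top,\qquad z=DH^+(w+D^\top d)-d.
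$$
Then $0\preceq P\preceq I$. Supplementary Section S1.2 shows that
$$
\mathcal A=\{(b,u):(I-P)b+Pu=z\}, \tag{7}
$$
that $\beta$ can be recovered from $(b,u)$, and that some $(b^\circ,u^\circ)\in\mathcal A$ has $u^\circ\in C$.

Fix a vector $q$. For $r>0$, put
$$
e(r)=\{P+r(I-P)\}^{-1}(z-Pq),\qquad b(r)=r\,e(r),\qquad \psi(r)=\|e(r)\|. \tag{8}
$$
By (7), $(b(r),q+e(r))\in\mathcal A$. Thus $b(r)$ solves the ridge problem with objective $f+q^\top b+a\|b\|^2/2$, where $a=1/r$, and $\psi(r)=a\|b(r)\|$. The equation $\psi(r)=\tau$ is therefore the norm equation for $f+q^\top b+\tau\|b\|$.

**Lemma 1.** Suppose that (5) is bounded below. Given $q$ and $\tau>0$, one of the following can be computed in $O(N^4)$ operations.

(a) A vector $u$ with $(0,u)\in\mathcal A$ and $\|u-q\|\le\tau$.

(b) A number $r\in(0,\infty)$ and a vector $e$ with $\tau/2\le\|e\|\le\tau$ and $(re,q+e)\in\mathcal A$.

(c) A vector $e$ with $\tau/2\le\|e\|\le\tau$ such that $(b+te,u)\in\mathcal A$ and $e^\top(u-q)\ge\|e\|^2$ for all $(b,u)\in\mathcal A$ and $t\in\mathbb R$. In this case we put $r=\infty$.

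Plain bracketing would take a number of steps that depends on the spectrum of $P$. Instead, ratios of the coefficients of a determinant locate the poles of $e(r)$ to within a factor $N$. Away from the scales of these poles, $\psi^2$ is essentially a constant plus a multiple of $r^{-2}$. Coarse spectral information is used for a similar purpose by Dadush and Ramachandran (2024). The proof is in Supplementary Section S1.3.

## 3 Approximate solutions and design-independent complexity bounds

### 3.1 A single penalty term

We apply Lemma 1 at several points near $C$. The resulting solutions may have unrelated scales, but a suitable average of them nearly satisfies the KKT conditions.

**Lemma 2.** Suppose that (5) is bounded below. Let $\operatorname{dist}(q_t,C)\le\tau$ for $t=1,\ldots,T$, and suppose that Lemma 1 returns $(r_t,e_t)$ of type (b) or (c) at each $q_t$. Let nonnegative weights $\alpha_t$ sum to one and satisfy
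$$
\max_{v\in C}\sum_t\alpha_te_t^\top(v-q_t)\le\tau^2/8. \tag{9}
$$
Then $\bar a=\sum_t\alpha_t/r_t$ is positive, and
$$
b=\frac1{\bar a}\sum_t\alpha_te_t,\qquad u=\frac1{\bar a}\sum_t\frac{\alpha_t}{r_t}(q_t+e_t)
$$
satisfy
$$
(b,u)\in\mathcal A,\qquad \operatorname{dist}(u,C)\le2\tau,\qquad u^\top b\ge R(b),\qquad \|b\|\ge\frac{\tau}{16}\min_tr_t.
$$

The scales $r_t$ do not appear in (9). That condition involves only $C$ and vectors of known size, so standard methods attain it at a cost that does not depend on the data.

**Theorem 1.** Suppose that (5) is bounded below and that $C\subseteq\rho\mathbb B$ for a given integer $\rho\ge1$. For $\varepsilon\in(0,1)$, a stationary pair satisfying
$$
\operatorname{dist}(u,C)\le\varepsilon,\qquad u^\top b\ge R(b) \tag{10}
$$
can be computed in either of the following ways.

(i) With at most $\lceil256\rho^2/\varepsilon^2\rceil$ applications of Lemma 1 and as many exact evaluations of $\operatorname{prox}_R$.

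(ii) With a value oracle for $R$, using a number of operations and oracle calls polynomial in $N$ and $\log(\rho/\varepsilon)$.

In part (i) the iteration is $q_{t+1}=\Pi_C(q_t+e_t/8)$, which alternates a norm equation with a proximal step. In part (ii) the points $q_t$ are centres of ellipsoids. Supplementary Section S2 proves Lemma 2 and Theorem 1.

### 3.2 Relative accuracy in every term

Theorem 1 can be applied to the sum of all $K$ terms, but (10) then says little about a term for which $\|b_k\|$ is much smaller than $\|b\|$. Reducing $\varepsilon$ to the ratio of these norms would bring back the dependence on the data. The following algorithm treats the scales in turn.

**Algorithm 1.** Put $\delta=\xi^2/(256K^2)$, $\varepsilon=\delta/(3K)$ and $J_0=\{1,\ldots,K\}$. Phase $i=0,1,\ldots$ consists of three steps.

1. Apply Theorem 1, with $\rho=2\lceil\sqrt K\rceil$, to the quadratic and the penalty
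$$
f^i=f+\sum_{k\notin J_i}\Big(s_k^\top b_k+\frac{\|b_k\|^2}{2\ell_k}\Big),\qquad R^i=\sum_{k\in J_i}\{\varphi_k(b_k)+i\delta\|b_k\|\}.
$$
This gives $\beta^i$, all the vectors $b_k^i$, and $u_k^i$ for $k\in J_i$. For $k\notin J_i$, put $u_k^i=s_k+b_k^i/\ell_k$.

2. If $|J_i|=1$, or if $b_k^i=0$ for all $k\in J_i$, return $(\beta^i,u^i)$.

3. Otherwise take $k\in J_i$ with the largest $\|b_k^i\|$. Choose a scale $\ell_k$ and a slope $s_k$ satisfying
$$
\|b_k^i\|\le\ell_k\le2\|b_k^i\|,\qquad \|s_k-(u_k^i-b_k^i/\ell_k)\|\le\varepsilon,
$$
and put $J_{i+1}=J_i\setminus\{k\}$.

**Theorem 2.** Under Assumption 1, for every $\xi\in(0,1)$, Algorithm 1 returns a $\xi$-accurate pair. It uses at most $\min\{K,\widehat s+1\}$ phases, where $\widehat s$ is the number of nonzero vectors $b_k$ in the output. Its cost is bounded as follows.

(i) With exact proximal operators, each phase takes $O(K^7/\xi^4)$ iterations. An iteration uses Lemma 1 once and, for each $k$, at most one evaluation of $\operatorname{prox}_{\varphi_k}$ followed by group soft-thresholding.

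(ii) With value oracles, the total number of operations and oracle calls is polynomial in $N$ and $\log(1/\xi)$.

(iii) Suppose in (ii) that the data are rational, and allow $K$ further steps that round a positive number to a power of two. Then all numbers computed can be kept to a length polynomial in the length of the data and $\log(1/\xi)$.

The main step of the proof concerns the remaining mass $\sigma_i=\sum_{k\in J_i}\|b_k^i\|$. We show that
$$
\sum_{k\notin J_{i+1}}\frac{\|b_k^{i+1}-b_k^i\|^2}{2\ell_k}\le(\delta-\varepsilon)(\sigma_i-\sigma_{i+1}). \tag{11}
$$
The slowly increasing Euclidean penalty in $R^i$ keeps the remaining mass from growing. The right side of (11) telescopes, and $\sigma_i\le K\ell_k$ when term $k$ is replaced in phase $i$. Hence the later movement of $b_k$ is small on its own scale. The complete proof is in Supplementary Section S3.

## 4 Consequences for penalized regression

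### 4.1 Group-penalized least squares

Return to (1), and let $\Lambda$ be an integer with $\omega_j(b)\le\Lambda\|b\|$ for all $j$. This number describes only the shape of the penalty.

For the statistical statement we use the setting of Yu and Jin (2026) and Negahban et al. (2012). Write the penalty as $\lambda\omega(\beta)$. When every $R_j$ is a seminorm, $\omega$ is a norm, with dual norm $\omega^*$. Let $S$ be the set of nonzero groups of the true coefficient $\beta^*$. Let $\Psi$ be the supremum of $\omega(v)$ over vectors $v\in\mathbb B$ supported on $S$.

**Corollary 1.** Given value oracles for the $\omega_j$ and $\xi\in(0,1)$, a vector $\widetilde\beta$ with the following properties can be computed with a number of operations and oracle calls polynomial in $n$, $p$ and $\log(\Lambda/\xi)$.

(i) It minimizes (1) exactly after each $\omega_j$ is replaced by a convex, positively homogeneous function lying between $(1-\xi)\omega_j$ and $(1+\xi)\omega_j$.

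(ii) Suppose that every $R_j$ is a seminorm, that $\omega^*\{X^\top(y-X\beta^*)/n\}\le\gamma\lambda$, and that $\theta=\gamma+\xi<1$. Suppose also that, for some $\kappa>0$, we have $\|Xv\|^2/n\ge\kappa\|v\|^2$ whenever $(1-\theta)\omega(v_{S^c})\le(1+\theta)\omega(v_S)$. Then
$$
\|\widetilde\beta-\beta^*\|\le\frac{(1+\theta)\lambda\Psi}{\kappa},\qquad \frac{\|X(\widetilde\beta-\beta^*)\|^2}{n}\le\frac{(1+\theta)^2\lambda^2\Psi^2}{\kappa}.
$$

The conditions in (ii) concern only statistical accuracy. The cost does not depend on $\kappa$, on the correlations within or between groups, or on the size of $\beta^*$. A constant $\xi$ suffices because (4) holds separately in each inactive group.

The group, sparse-group and fused sparse-group penalties are sums of Euclidean norms of linear maps, as are overlapping group penalties and isotropic total variation. For these we also obtain a small subgradient of the original objective, and $\Lambda$ drops out.

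**Corollary 2.** Let $F(\beta)=\|y-X\beta\|^2/(2n)+\sum_k\|D_k\beta\|$ and $\xi\in(0,1)$. With a number of operations polynomial in $n$, $N$ and $\log(1/\xi)$, one can compute $\widetilde\beta$ such that some $g\in\partial F(\widetilde\beta)$ satisfies $g^\top v\le\xi\sum_k\|D_kv\|$ for all $v$.

In the notation above this says that $\omega^*(g)\le\xi\lambda$, which is the property certified by the stopping rule of Yu and Jin (2026).

### 4.2 Logistic loss and bounded constraints

The logistic loss is not homogeneous, but it is the restriction of a homogeneous function of two variables to a line. Theorem 2 therefore applies with one term for each observation.

**Corollary 3.** Let $y\in[0,1]^n$, let $x_i^\top$ be the rows of $X$, and replace the loss in (1) by
$$
\frac1n\sum_{i=1}^n\{\log(1+e^{x_i^\top\beta})-y_ix_i^\top\beta\}.
$$
Then the complexity bound and part (i) of Corollary 1 hold, provided that each $y_i$ may also be replaced by a real number within $\xi$ of it.

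Reading (3) and (4) as conditions on $u$ gives a result for constrained problems.

**Corollary 4.** Let $C_1,\ldots,C_K$ be compact convex subsets of unit balls, with value oracles for their support functions. Consider minimizing a convex quadratic subject to $Au=c$ and $u_k\in C_k$ for all $k$, and suppose that the problem is feasible. With a number of operations and oracle calls polynomial in the dimensions and $\log(1/\xi)$, one can compute an exact solution after each $C_k$ is replaced by a compact convex set within Hausdorff distance $\xi$.

This includes feasible semidefinite programs in which each block has trace at most one. The objective and the equations are not perturbed. The four corollaries are proved in Supplementary Section S4.

## 5 Discussion

For the penalties considered here, neither correlation nor signal strength is an intrinsic obstacle to reaching the relative KKT conditions (4). The norm equation is what removes the dependence on the data, because it turns a quadratic of unknown scale into directions of known length.

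The guarantee is a backward error bound. If the estimator is very sensitive to its penalty, the output need not be close to the unperturbed minimizer. The operations are exact, the polynomial bounds are large, and we make no claim about practical running times. Smaller exponents, a floating-point analysis and an extension to unbounded conic constraints remain open.

---

# Supplementary material

Section S1 treats the accuracy criterion and the norm equation. Section S2 proves the results for one term, Section S3 proves Theorem 2, and Section S4 proves the corollaries. We repeatedly use the following fact. If $R$ is the support function of $C$, then $\operatorname{dist}(u,C)\le t$ if and only if $u^\top v\le R(v)+t\|v\|$ for all $v$.

## S1 Proofs for the accuracy criterion and the norm equation

### S1.1 Proof of Proposition 1

Suppose that (i) holds. Put $n_k=b_k/\|b_k\|$, or $n_k=0$ if $b_k=0$, and define
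$$
\widetilde\varphi_k(v)=\max\{\varphi_k(v)-\xi n_k^\top v,\ u_k^\top v\}.
$$
The first condition in (4) gives $|\widetilde\varphi_k(v)-\varphi_k(v)|\le\xi\|v\|$. The second gives $\widetilde\varphi_k(b_k)=u_k^\top b_k$. Hence $u_k\in\partial\widetilde\varphi_k(b_k)$, and (3) is the optimality condition in (ii).

Conversely, (ii) supplies $u_k\in\partial\widetilde\varphi_k(b_k)$ satisfying (3). Positive homogeneity gives $u_k^\top v\le\widetilde\varphi_k(v)$ for all $v$, with equality at $b_k$. Both conditions in (4) follow. ∎

### S1.2 The set of stationary pairs

The set $\operatorname{range}(M)+D^\top C$ is closed and convex. If it did not contain $w$, separation would give a vector $v$ with $Mv=0$ and $w^\top v>R(Dv)$. The objective (5) at $tv$ would then be at most $t\{R(Dv)-w^\top v\}+R(-d)$, which tends to $-\infty$. Thus some stationary pair has $u^\circ\in C$. In particular, $w\in\operatorname{range}(H)$.

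A stationary pair satisfies $H\beta=w+D^\top(d+b-u)$. Since $DH^+H=D$, multiplication by $DH^+$ gives $b=z+P(b-u)$, which is the equation in (7). Conversely, if $(b,u)$ satisfies that equation, put
$$\beta=H^+\{w+D^\top(d+b-u)\}.$$
Then $D\beta-d=b$ and $H\beta=w+D^\top(d+b-u)$, so $(\beta,u)$ is stationary.

### S1.3 Proof of Lemma 1

Put $v=z-Pq$. For the analysis only, use an orthonormal eigenbasis of $P$, with eigenvalues $\pi_i$. If $\pi_i<1$, put $h_i=\pi_i/(1-\pi_i)$ and $c_i=v_i/(1-\pi_i)$, so that
$$
e_i(r)=\frac{c_i}{h_i+r}.
$$
If $\pi_i=1$, put $h_i=\infty$; then $e_i(r)=v_i$. Thus $\psi(r)$ is nonincreasing and $\|b(r)\|=r\psi(r)$ is nondecreasing. In particular, $\psi(2r)\ge\psi(r)/2$.

The limits at $0$ and $\infty$ are computable by Gaussian elimination. The vector $e(\infty)$ is the projection of $v$ onto $\ker(I-P)$, and $b(0)$ is its projection onto $\ker P$. If $b(0)\ne0$, then $\psi(0)=\infty$. Otherwise $e(0)=P^+v$.

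*The endpoint cases.* If $\psi(0)\le\tau$, then $u=q+e(0)$ satisfies $Pu=z$ and gives (a).

If $\psi(\infty)\ge\tau/2$, choose $t\in(0,1]$ so that $e=te(\infty)$ has norm in $[\tau/2,\tau]$. This takes $O(\log N)$ doublings or halvings after normalizing by the largest entry. Since $Pe=e$, adding a multiple of $e$ to $b$ preserves (7). For $(b,u)\in\mathcal A$, equation (7) also gives
$$
e^\top(u-q)=e^\top v=t\|e(\infty)\|^2\ge\|e\|^2.
$$
This is (c). From now on, suppose that $\psi(0)>\tau$ and $\psi(\infty)<\tau/2$.

*Locating the poles.* Label the finite positive values as $h_1\le\cdots\le h_\nu$. The polynomial $\det\{P+t(I-P)\}$ is a positive constant times a power of $t$ times $\prod_{j\le\nu}(t+h_j)$. Interpolation gives its coefficients in $O(N^4)$ operations. We therefore know the ratios
$$
t_j=E_k/E_{k-1},\qquad k=\nu-j+1,\qquad j=1,\ldots,\nu,
$$
where $E_k$ is the $k$th elementary symmetric function of $h_1,\ldots,h_\nu$.

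These ratios satisfy the classical estimate $h_j/N\le t_j\le Nh_j$. Indeed, every set of $k$ indices contains one that is at most $j$, so $E_k\le jh_jE_{k-1}$. Every set of $k-1$ indices omits one that is at least $j$, so $kE_k\ge h_jE_{k-1}$. Consequently,
$$
I_j=[t_j/(10N),\,10Nt_j]\supseteq[h_j/10,\,10h_j].
$$

Sort the endpoints of these intervals together with $0$ and $\infty$. Binary search either finds an endpoint with $\psi\in[\tau/2,\tau]$, which gives (b), or finds consecutive points $x<x'$ with $\psi(x)>\tau$ and $\psi(x')<\tau/2$.

*Locating the root.* In the latter case put $r_0=\|b(x)\|_\infty/\tau$, with the maximum norm taken in the original coordinates. We claim that
$$
r_0>0,\qquad \psi(100N^3r_0)\le\tau. \tag{S1}
$$
If $x>0$, then $r_0\ge x\psi(x)/(N\tau)>x/N$. If $[x,x']$ lies in some $I_j$, then $x>0$ and $x'\le100N^2x$, so (S1) follows.

Otherwise $(x,x')$ meets no $I_j$. Every $h_i$, including the values $0$ and $\infty$, then satisfies $h_i\le x/10$ or $h_i\ge10x'$. For $0<r\le x'$, the coordinates of $e(r)$ of the second kind have norm at most $1.1\psi(x')<0.55\tau$. Those of the first kind satisfy $|e_i(r)|\le|c_i|/r\le1.1|b_i(x)|/r$. Hence
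$$
\psi(r)^2\le(0.55\tau)^2+(1.1\|b(x)\|/r)^2,\qquad 0<r\le x'.
$$
Since $\psi(x)>\tau$, this rules out $b(x)=0$. The value $r=100N^3r_0$ is at least $2\|b(x)\|/\tau$. Either $r>x'$ or the last display applies, and in both cases $\psi(r)\le\tau$. This proves (S1).

Finally, $\psi(r_0)\ge\tau$. For $r_0\le x$ this follows from monotonicity, and for $r_0>x$ it follows from $\psi(r_0)\ge\|b(x)\|/r_0$. Starting at $r_0$, double $r$ until $\psi(r)\le\tau$. By (S1) this takes $O(\log N)$ steps, and the last value satisfies $\psi(r)\ge\tau/2$. This gives (b). Each evaluation of $\psi^2$ takes $O(N^3)$ operations. ∎

For later use, note that a value returned in case (b) satisfies
$$
r\ge h_1/(10N^3)\qquad\text{or}\qquad r\ge\|b(0)\|_\infty/\tau>0. \tag{S2}
$$
The second alternative covers $x=0$, and the first covers all other cases.

## S2 Proofs for a single penalty term

### S2.1 Proof of Lemma 2

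If $\bar a=0$, every index with positive weight is of type (c). Taking $v=u^\circ$ then makes the sum in (9) at least $\tau^2/4$, a contradiction. Hence $\bar a>0$.

For the indices of type (b), put $b_t=r_te_t$, $u_t=q_t+e_t$ and $\mu_t=\alpha_t/(r_t\bar a)$. The weights $\mu_t$ sum to one, so $(\sum_t\mu_tb_t,u)\in\mathcal A$. The vector $b$ differs from $\sum_t\mu_tb_t$ by multiples of vectors of type (c), so $(b,u)\in\mathcal A$. Each $u_t$ lies within $2\tau$ of $C$, and so does $u$.

By (6),
$$
\sum_t\mu_tb_t^\top(u-u_t)=-\frac12\sum_{s,t}\mu_s\mu_t(b_s-b_t)^\top(u_s-u_t)\ge0.
$$
Multiplying by $\bar a$ gives $\sum_t\alpha_te_t^\top(u-q_t)\ge\sum_t\alpha_t\|e_t\|^2$, where both sums are over the indices of type (b). For type (c) the same inequality holds term by term. With $\bar e=\bar ab$, we obtain from (9) that
$$
u^\top\bar e\ge\sum_{t=1}^T\alpha_te_t^\top q_t+\tau^2/4\ge R(\bar e)+\tau^2/8.
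$$
This proves that $u^\top b\ge R(b)$. Since also $u^\top\bar e\le R(\bar e)+2\tau\|\bar e\|$, we have $\|\bar e\|\ge\tau/16$. The last assertion follows from $\bar a\le1/\min_tr_t$. ∎

### S2.2 Proof of Theorem 1(i)

Put $\tau=\varepsilon/2$. We apply Lemma 1 only at points within $\tau$ of $C$. If it ever returns (a), then (10) holds with $b=0$. Otherwise, by Lemma 2, it is enough to arrange (9).

We use the standard regret calculation (Zinkevich, 2003). Put $q_1=\Pi_C(0)$ and $q_{t+1}=\Pi_C(q_t+e_t/8)$, where $\Pi_C(v)=v-\operatorname{prox}_R(v)$. For $v\in C$,
$$
\|q_{t+1}-v\|^2\le\|q_t-v\|^2-\tfrac14e_t^\top(v-q_t)+\tau^2/64,\qquad \|q_1-v\|\le\rho.
$$
Summation gives
$$
\frac1T\sum_{t=1}^Te_t^\top(v-q_t)\le\frac{4\rho^2}{T}+\frac{\tau^2}{16}.
$$
Thus (9) holds with equal weights and $T=\lceil64\rho^2/\tau^2\rceil$. ∎

### S2.3 Proof of Theorem 1(ii)

We use two facts from Grötschel et al. (1988, Section 3.2 and Theorem 4.3.13).

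(E1) The rounded central-cut ellipsoid method starts from $2\rho\mathbb B$ and produces rational centres. At each centre $q$ it receives a nonzero rational vector $g$, which defines the half-space $\{v:g^\top(v-q)\ge0\}$. After a number of steps polynomial in the dimension and $\log(\rho/\eta)$, the intersection of the initial ball with these half-spaces contains no ball of radius $\eta$. The centres have length polynomial in the same quantities. The running time is polynomial in these and the lengths of the vectors received.

(E2) A finite convex function with a value oracle can be minimized to within $\eta$ over a ball or a simplex. The time is polynomial in the dimension and the logarithms of $1/\eta$, the radius, and bounds on the values and the Lipschitz constant near the set.

After decreasing $\varepsilon$ by a factor of at most two, we may assume that it is a power of two. Put $\tau=\varepsilon/2$ and $\eta=\tau^2/(100\rho)$. As before, it is enough to arrange (9).

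Run (E1). At a centre $q$, use (E2) and strong convexity to compute a rational vector $s$ within $\eta$ of $s^*=\operatorname{prox}_R(q)=q-\Pi_C(q)$.

If $\|s\|>\tau/2$, supply the vector $-s$. The resulting half-space contains $C+\eta\mathbb B$. Indeed, $x=\|s^*\|\ge0.49\tau$, and every $v\in C+\eta\mathbb B$ satisfies
$$
s^\top(v-q)\le-x^2+\eta x+\eta(x+3\rho)<0.
$$

If $\|s\|\le\tau/2$, then $\operatorname{dist}(q,C)\le\tau$. Record $q$ as the next point $q_t$ and apply Lemma 1, stopping if it returns (a). Round $e_t$ to a dyadic vector $\widetilde e_t$ within $\eta$ of it, and supply $\widetilde e_t$. Since $\|e_t\|\le\tau$, the rounding takes $O(\log(N/\eta))$ comparisons for each coordinate.

At the end, take any $v\in C$. The ball $v+\eta\mathbb B$ lies in the initial ball and in every half-space of the first kind. One of its points must therefore violate a half-space of the second kind. Since $\|\widetilde e_t\|\le1$, this gives $\min_t\widetilde e_t^\top(v-q_t)\le\eta$. By the minimax theorem, the convex function
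$$
\alpha\longmapsto R\Big(\sum_t\alpha_t\widetilde e_t\Big)-\sum_t\alpha_t\widetilde e_t^\top q_t
$$
has minimum at most $\eta$ on the simplex. Use (E2) to find weights at which its value is at most $2\eta$. Because $\|v-q_t\|\le3\rho$ for $v\in C$, replacing $\widetilde e_t$ by $e_t$ adds at most $3\rho\eta$. The total is at most $5\rho\eta\le\tau^2/8$, which is (9).

The routines (E1) and (E2) never receive the data or the scales $r_t$. They work with rational numbers of length polynomial in $N$ and $\log(\rho/\varepsilon)$. The remaining work consists of polynomially many applications of Lemma 1, the averages in Lemma 2 and the recovery of $\beta$. ∎

## S3 Proof of Theorem 2

### S3.1 The inequality between successive phases

Each ridge term in $f^i$ is at least $\|b_k\|$ minus a constant. Hence $f^i+R^i$ is at least $F$ minus a constant, and is bounded below. The function $R^i$ is the support function of $\prod_{k\in J_i}(C_k+i\delta\mathbb B)\subseteq\rho\mathbb B$. Theorem 1 therefore applies in every phase.

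By the definition of $u_k^i$ for $k\notin J_i$, the pair $(\beta^i,u^i)$ is stationary for the original objective. Moreover, (10) gives
$$
\operatorname{dist}(u_k^i,C_k)\le i\delta+\varepsilon\quad(k\in J_i),\qquad \sum_{k\in J_i}(u_k^i)^\top b_k^i\ge\sum_{k\in J_i}\varphi_k(b_k^i)+i\delta\sigma_i. \tag{S3}
$$

Fix a phase $i$ that is not the last. Drop its index, and use primes for phase $i+1$. Let $l$ be the term removed in phase $i$, and put $m=\|b_l\|\ge\sigma/K$. Write $\Phi(b)=\sum_{k\in J_{i+1}}\varphi_k(b_k)$, and let $\langle\cdot,\cdot\rangle$ be the inner product over the terms in $J_{i+1}$. Applying (S3) in the two phases gives
$$
\begin{aligned}
\langle b',u'\rangle&\ge\Phi(b')+(i+1)\delta\sigma',&
\langle b',u\rangle&\le\Phi(b')+(i\delta+\varepsilon)\sigma',\\
\langle b,u\rangle&\ge\Phi(b)+i\delta(\sigma-m)-\varepsilon m,&
\langle b,u'\rangle&\le\Phi(b)+\{(i+1)\delta+\varepsilon\}(\sigma-m).
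\end{aligned}
$$
For the bound on $\langle b,u\rangle$, we subtracted $u_l^\top b_l\le\varphi_l(b_l)+(i\delta+\varepsilon)m$ from the second inequality in (S3). Combining the four bounds yields
$$
\langle b'-b,u'-u\rangle\ge(\delta-\varepsilon)\sigma'-\delta(\sigma-m)-\varepsilon\sigma. \tag{S4}
$$

For $k\notin J_i$, we have $u_k'-u_k=(b_k'-b_k)/\ell_k$. For $k=l$, the same identity holds with an error of norm at most $\varepsilon$. Since $\varepsilon x\le x^2/(2\ell_l)+\varepsilon^2\ell_l/2$ and $\ell_l\le2\sigma$, it follows that
$$
\sum_{k\notin J_{i+1}}(b_k'-b_k)^\top(u_k'-u_k)\ge\sum_{k\notin J_{i+1}}\frac{\|b_k'-b_k\|^2}{2\ell_k}-\varepsilon\sigma. \tag{S5}
$$
By (6), applied to the original objective, the left sides of (S4) and (S5) have a nonpositive sum. Therefore
$$
\sum_{k\notin J_{i+1}}\frac{\|b_k'-b_k\|^2}{2\ell_k}\le\delta(\sigma-m)+2\varepsilon\sigma-(\delta-\varepsilon)\sigma'.
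$$
Since $\delta m\ge\delta\sigma/K=3\varepsilon\sigma$, this proves (11). In particular, $\sigma_i$ is nonincreasing.

### S3.2 Accuracy and the number of operations

Let $(b,u)$ now denote the output. The terms that remain in the last phase satisfy (4) by (S3), because either they all have $b_k=0$ or there is only one of them.

Consider a term $k$ removed in phase $i$. Write $\bar b=b_k^i$, $\bar u=u_k^i$ and $\zeta=\xi/8$. Summing (11) over the phases from $i$ onwards gives
$$
\sum_{j\ge i}\|b_k^{j+1}-b_k^j\|^2\le2\ell_k\delta\sigma_i\le4K\delta\|\bar b\|^2.
$$
There are at most $K$ summands, and $4K^2\delta=\zeta^2$. The Cauchy–Schwarz inequality and the formula $u_k=s_k+b_k/\ell_k$ give
$$
\|b_k-\bar b\|\le\zeta\|\bar b\|,\qquad \|u_k-\bar u\|\le\zeta+\varepsilon\le2\zeta. \tag{S6}
$$
Hence $\operatorname{dist}(u_k,C_k)\le K\delta+2\zeta\le\xi$.

For the second condition in (4), subtract the other terms from the sum in (S3), using their distance bounds. This gives
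$$
\varphi_k(\bar b)-\bar u^\top\bar b\le\varepsilon\sigma_i\le\varepsilon K\|\bar b\|\le\zeta\|\bar b\|.
$$
The function $v\mapsto\varphi_k(v)-\bar u^\top v$ is 3-Lipschitz, because $\|\bar u\|\le2$. By (S6), $\|\bar b\|\le\frac87\|b_k\|$, and so
$$
\varphi_k(b_k)-u_k^\top b_k\le4\zeta\|\bar b\|+2\zeta\|b_k\|\le7\zeta\|b_k\|\le\xi\|b_k\|.
$$
The output is therefore $\xi$-accurate. By (S6), every removed term is nonzero in the output, which gives the bound on the number of phases.

For part (i), Theorem 1(i) uses $O(\rho^2/\varepsilon^2)=O(K^7/\xi^4)$ iterations. The proximal operator of $R^i$ separates over $k$. It maps $v$ to its displacement from $C_k+i\delta\mathbb B$, which is $\operatorname{prox}_{\varphi_k}(v)$ soft-thresholded at level $i\delta$, as in Proposition 1 of Yu and Jin (2026).

For part (ii), we may take $\xi$ to be a power of two. The given oracles then provide a value oracle for $R^i$, and Theorem 1(ii) bounds the cost of each phase. Step 3 needs no square roots: we compare squared norms and obtain $\ell_k$ by doubling $\|b_k^i\|_\infty$ at most $O(\log N)$ times.

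### S3.3 Lengths of the numbers

For part (iii), let $L$ be the length of the data plus $\log(1/\xi)$. Choose each $\ell_k$ to be a power of two. Choose $s_k$ on a dyadic grid with $O(\log(N/\varepsilon))$ bits for each coordinate, which is possible because $\|u_k^i-b_k^i/\ell_k\|\le3$. Only these numbers pass from one phase to the next.

Within a phase, the points $q_t$ and weights $\alpha_t$ have length polynomial in $L$. Each pair $(r_t,e_t)$, and each trial value in Lemma 1, is obtained from $q_t$ and the data of the phase by a bounded number of successive linear-algebra computations and $O(\log N)$ doublings. Gaussian elimination has polynomial bit complexity (Grötschel et al., 1988, Section 1.4). All lengths in a phase are thus polynomial in $L$ and $\max_k|\log\ell_k|$, where the maximum is over the terms already removed. It remains to bound the scales.

The first phase has output of polynomial length, so $\ell_k\le2\sigma_0\le2^{\operatorname{poly}(L)}$.

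For the lower bound, let $\ell$ be the minimum of $1$ and the scales already chosen. Let $D,d,H,P$ refer to the current phase. The objects $D$ and $d$ are submatrices of the original data, and $\|H\|\le2^{\operatorname{poly}(L)}/\ell$. We have $\ker P=\ker D^\top$ and, if $D\ne0$, $P\succeq DD^\top/\|H\|$. Hence every positive eigenvalue of $P$, and therefore $h_1$ when it exists, is at least $2^{-\operatorname{poly}(L)}\ell$.

The vector $b(0)$ is the projection of $-d$ onto $\ker D^\top$. If it is nonzero, its maximum norm is at least $2^{-\operatorname{poly}(L)}$. By (S2), every $r_t$ is at least $2^{-\operatorname{poly}(L)}\ell$. The last inequality in Lemma 2 gives a bound of the same form for the next scale. Thus each phase increases $\log(1/\ell)$ by at most a fixed polynomial in $L$, and there are at most $K$ phases. ∎

## S4 Proofs of the corollaries

### S4.1 Proof of Corollary 1

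Take $M=X^\top X/n$, $w=X^\top y/n$, $\varphi_j=\omega_j/\Lambda$ and $b_j=\Lambda\tau_j\beta_j$. Apply Theorem 2(ii) with accuracy $\xi/\Lambda$. Part (i) follows from Proposition 1 and $\omega_j(v)\ge\|v\|$.

By (3), $g_j=X_j^\top(y-X\widetilde\beta)/n$ equals $\Lambda\tau_ju_j$. Hence (4) gives
$$
g_j^\top v\le(1+\xi)\tau_j\omega_j(v)\quad\text{for all }v,\qquad g_j^\top\widetilde\beta_j\ge(1-\xi)\tau_j\omega_j(\widetilde\beta_j).
$$
Put $h=\widetilde\beta-\beta^*$. Use the first inequality with $v=-h_j$ for $j\in S$. Use the second for $j\notin S$, where $h_j=\widetilde\beta_j$. Together with the score condition, these give
$$
\frac{\|Xh\|^2}{n}=\frac{(y-X\beta^*)^\top Xh}{n}-g^\top h\le\lambda\{(1+\theta)\omega(h_S)-(1-\theta)\omega(h_{S^c})\}.
$$
Thus $h$ lies in the stated cone, and
$$\kappa\|h\|^2\le\|Xh\|^2/n\le(1+\theta)\lambda\Psi\|h\|.$$
Both bounds follow. ∎

### S4.2 Proof of Corollary 2

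Apply Theorem 2(ii) with $\varphi_k=\|\cdot\|$ and accuracy $\xi_0=\xi^2/5$. The value oracle can be implemented in polynomial time. If $b_k\ne0$, put $n_k=b_k/\|b_k\|$. By (4),
$$
\|u_k-n_k\|^2\le(1+\xi_0)^2-2(1-\xi_0)+1\le\xi^2.
$$
If $b_k=0$, put $n_k=\Pi_{\mathbb B}(u_k)$, which is within $\xi_0$ of $u_k$. In both cases $n_k$ is a subgradient of the norm at $b_k$. By (3), $g=\sum_kD_k^\top(n_k-u_k)$ belongs to $\partial F(\widetilde\beta)$, and it has the stated property. ∎

### S4.3 Proof of Corollary 3

Let $\mathcal H(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$, and define
$$
\chi(t,s)=\max\{\pi t+vs:0\le\pi\le1,\ 0\le v\le\mathcal H(\pi)\}.
$$
This equals $s\log(1+e^{t/s})$ for $s>0$ and $t_+$ for $s\le0$. It is a 2-Lipschitz support function and can be evaluated in polynomial time.

Take $M=0$, $w=X^\top y/n$ and the penalty terms of Section S4.1. For each observation, add the term $\chi/2$ with argument $(2/n)(x_i^\top\beta,1)$. The result is the logistic objective, which is nonnegative. Apply Theorem 2(ii) with accuracy $\zeta^3$, where $\zeta=\xi/(11\Lambda)$.

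Fix an observation. Put $t=x_i^\top\widetilde\beta$ and $p_i=1/(1+e^{-t})$, and let $\mu_i$ be twice the first coordinate of its multiplier. By (4), there is a number $\pi\in[0,1]$ with $|\mu_i-\pi|\le2\zeta^3$ and
$$
\log(1+e^t)-\pi t-\mathcal H(\pi)\le4\zeta^3(1+|t|).
$$
The left side is the Kullback–Leibler divergence of Bernoulli$(\pi)$ from Bernoulli$(p_i)$.

If $|t|\le1/\zeta$, Pinsker's inequality gives $|\pi-p_i|\le2\zeta$. If $t>1/\zeta$, the left side is at least $(1-\pi)t-1$. Then $1-\pi\le9\zeta$, while $1-p_i\le e^{-t}\le\zeta$. The case $t<-1/\zeta$ is symmetric. In every case $|\mu_i-p_i|\le11\zeta\le\xi$.

Put $\widetilde y_i=y_i+p_i-\mu_i$. The gradient at $\widetilde\beta$ of the loss with responses $\widetilde y$ is $X^\top(\mu-y)/n$. After the penalties are changed as in Section S1.1, equation (3) is the exact optimality condition for this loss. ∎

### S4.4 Proof of Corollary 4

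Write the quadratic as $u^\top Qu/2+d^\top u$, and let $\varphi_k$ be the support function of $C_k$. In (2), take
$$
\beta=(x,v),\qquad f(\beta)=\tfrac12x^\top Qx+c^\top v,\qquad b=-Qx-A^\top v-d.
$$
For a feasible point $u^\circ$, we have $F\ge f+b^\top u^\circ$, and the right side is bounded below. Thus Assumption 1 holds.

Stationarity means that $Qx=Qu$ and $Au=c$, so $b=-(Qu+d+A^\top v)$. Apply Theorem 2(ii), and put $\widetilde C_k=\partial\widetilde\varphi_k(0)$ with $\widetilde\varphi_k$ as in Section S1.1. The Hausdorff distance between $\widetilde C_k$ and $C_k$ is at most $\xi$, and $u_k$ maximizes the linear function with coefficient $b_k$ over $\widetilde C_k$. These are sufficient optimality conditions for $u$ in the perturbed problem. ∎
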